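# When Can Counterfactual Outcomes Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual inference asks what an individual's outcome would have been under another treatment, given the outcome that was observed. Guarantees for such predictions typically require a cross-world assumption, such as rank preservation, to hold exactly. In this paper, we determine which classes of counterfactual models can be learned without any such assumption on the population. We first introduce the *discordance* of a class, which extends Kendall's discordant pairs to cycles. We prove that a class is learnable if and only if it has finite fat-shattering dimensions and its discordance tends to zero. We then give an explicit learner. For $m$ rank-preserving models and $N$ observations, its individual-level mean squared error is at most four times that of the best model plus $O(\sqrt{\log m/N})$, whether or not ranks are actually preserved. The bound needs no smoothness and does not depend on the dimension of the covariates. Both the factor and the rate are optimal. Finally, we show that a learnable class that can fit every outcome distribution must have a scalar outcome and preserve a common rank.

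## 1 Introduction

Many causal questions concern a particular individual. A patient received one therapy and reached a certain blood pressure, and we ask what the pressure would have been under another. Such questions occupy the top layer of the causal hierarchy [1] and underlie attribution, harm assessment and fairness. They are difficult because no data set shows both outcomes of the same individual.

The usual response is to assume a link between the two outcomes. For scalar outcomes, the link is strict monotonicity or rank preservation [2, 3, 4]. Wu et al. [5] express rank preservation through Kendall's correlation, and recover the counterfactual outcome by minimizing a convex loss, without fitting a structural causal model (SCM). For vector outcomes, triangular maps and optimal transport maps play the same role [6, 7, 8].

These results leave three questions open. Which counterfactual models can be learned from finite data? What can be guaranteed when the assumed link is false? Is rank preservation one convenient choice among many, or is it forced?

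In this work, we answer all three by treating the link as a *class of predictors* to compete with. **On one hand**, we give a necessary and sufficient condition for a class to be learnable, for outcomes of any dimension. Compared with supervised regression, exactly one further condition appears, and it involves only two models at a time.

**On the other hand**, we construct a learner that competes with the best model in individual-level error, although this error is not identified. For $m$ rank-preserving models and every joint law of the potential outcomes, it satisfies

$$
\mathbb E\,\mathrm{PEHE}(\hat h)\le 4\min_{i\le m}\mathrm{PEHE}(h_i)+O\big(\sqrt{\log m/N}\big),
$$

where PEHE is the mean squared error of the individual treatment effect. The learner estimates no SCM, conditional distribution or quantile.

Our contributions are: (1) a characterization of counterfactual learnability (Theorem 4.3); (2) a proof that only rank preservation is both learnable and able to fit every outcome distribution (Theorem 4.4); (3) an oracle inequality with optimal factor and rate (Theorems 5.2 and 5.5).

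## 2 Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $h_\#P$ for the image of a law $P$ under $h$, and $W_2$ for the quadratic Wasserstein distance.

**Potential Outcomes.** The covariate $Z$ takes values in a Polish space $\mathcal Z$, and the treatment $X$ takes the values $x$ and $x'$. The potential outcomes $Y_x,Y_{x'}$ lie in a compact convex set $\mathcal Y\subset\mathbb R^d$ with nonempty interior and diameter one. When $d=1$, we take $\mathcal Y=[0,1]$. A *population* is an arbitrary law of $(Z,Y_x,Y_{x'})$.

As in [5], $X$ is independent of $(Y_x,Y_{x'})$ given $Z$. The propensity scores $p_a(z)=\mathbb P(X=a\mid Z=z)$ are at least $\eta>0$. They are known, except in Theorem 5.2, which allows estimates. We observe $N$ independent copies of $(X,Z,Y)$ with $Y=Y_X$.

**Counterfactual Models.** A *model* is a Borel map $h:\mathcal Y\times\mathcal Z\to\mathcal Y$ that predicts $Y_{x'}$ from $(Y_x,Z)$. Its risk is

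$$
L(h)=\mathbb E\,|h(Y_x,Z)-Y_{x'}|^2 .
$$

This is the individual-level PEHE of the effect estimate $h(Y_x,Z)-Y_x$. We write $\|g\|^2=\mathbb E|g(Y_x,Z)|^2$, and $L^*=\inf_{h\in\mathcal H}L(h)$ for a class $\mathcal H$. A model is *rank-preserving* if $d=1$ and it is nondecreasing in $y$.

We make the usual assumption that every member of $\mathcal H$ is a pointwise limit of a sequence from a fixed countable subclass $\mathcal H_0$. For other maps, "measurable" means universally measurable.

**Learnability.** A learner maps the sample, possibly at random, to a $\mathcal Y$-valued predictor $\hat h$, which need not belong to $\mathcal H$.

**Definition 2.1.** The class $\mathcal H$ is *learnable* if for every $\epsilon>0$ there are $\delta>0$, $N$ and a learner such that $\mathbb EL(\hat h)\le\epsilon$ in every population with $L^*\le\delta$.

For $\alpha\ge1$, it is *$\alpha$-learnable* if for every $\epsilon>0$ there are $N$ and a learner such that $\mathbb EL(\hat h)\le\alpha L^*+\epsilon$ in every population.

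The second property implies the first. The tolerance $\delta$ may be arbitrarily small. As in regression [9], it excludes learning by reading the identity of a model from the digits of one noiseless outcome.

## 3 Analysis of Existing Methods

### 3.1 Challenges in Counterfactual Learning

The first challenge is that $L(h)$ depends on the coupling of $Y_x$ and $Y_{x'}$. Even with infinite randomized data, we cannot in general tell which of two models has the smaller risk.

There is an elementary remedy when the conditional distributions are known. Suppose that $d=1$ and that $Y_x$ is atomless given $Z$. Let $T(\cdot,z)$ match the conditional quantiles of $Y_x$ and $Y_{x'}$. The monotone coupling minimizes squared distance, so $\|T-h\|^2\le L(h)$ for every rank-preserving $h$. The triangle inequality then gives $L(T)\le4L(h)$.

The second challenge is that $T$ can depend on $z$ in an arbitrary way, so it cannot be estimated uniformly over populations. For vector outcomes, there is no canonical $T$ to estimate.

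### 3.2 Summary of Existing Methods

For identification, [3, 4, 5, 6, 7] give sufficient conditions under which the observed law determines the counterfactual map. For estimation, [4] uses quantile regression, and [5] proves consistency of a kernel-smoothed loss. Givens et al. [10] estimate $T$ directly and doubly robustly, with errors controlled by those of nuisance estimates. These analyses concern recovery of an identified map, which equals the counterfactual outcome when the cross-world assumption holds. They do not determine which classes are learnable, or the best possible comparison with $L^*$ when the assumption fails.

## 4 Learnability through Discordance

### 4.1 Discordance of a Model Class

Fix $h,h'\in\mathcal H$, $z\in\mathcal Z$ and a cycle $y_1,\dots,y_J\in\mathcal Y$, with $y_{J+1}=y_1$. Put

$$
A=\frac1J\sum_{j=1}^J|h(y_j,z)-h'(y_j,z)|^2,\qquad
B=\frac1J\sum_{j=1}^J|h(y_j,z)-h'(y_{j+1},z)|^2. \tag{1}
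$$

Here $A$ measures how much the models disagree about individuals. The quantity $B$ measures their disagreement after the predictions of $h'$ are passed around the cycle, an operation that the data cannot detect.

**Definition 4.1 (Discordance).** For $\kappa\ge1$, let $\Gamma(\kappa)=\sup(A-\kappa B)$, where the supremum is over all $h,h',z$ and all cycles.

The function $\Gamma$ is nonincreasing, takes values in $[0,1]$, and does not depend on the population. For $J=2$ and $\kappa=1$,

$$
A-B=-\langle h(y_1,z)-h(y_2,z),\ h'(y_1,z)-h'(y_2,z)\rangle .
$$

For scalar outcomes, this is positive exactly when the two models order the pair discordantly in Kendall's sense. The main families in the literature behave as follows (see Appendix A for proofs).

**Proposition 4.2.**

(a) *If all models are rank-preserving, then $\Gamma(1)=0$.*

(b) *Suppose that each $h(\cdot,z)$ is the restriction of $\nabla f$, where $f$ is $\mu$-strongly convex on $\mathbb R^d$ and $\nabla f$ is $\kappa\mu$-Lipschitz for some $\mu>0$. Then $\Gamma(\kappa)=0$.*

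(c) *Suppose that all $h(\cdot,z)$ lie in a set $\mathcal K$ of continuous maps that is compact in the supremum norm. Suppose also that, for every law $R$, two maps in $\mathcal K$ with the same image of $R$ agree $R$-almost everywhere. Then $\Gamma(\kappa)\to0$ as $\kappa\to\infty$. The second condition holds for triangular maps whose $l$-th coordinate is strictly increasing in the $l$-th argument.*

Part (b) restates a known stability bound for smooth transport maps [11, 12].

### 4.2 Characterization of Learnability

Points $w_1,\dots,w_M\in\mathcal Y\times\mathcal Z$ are *$\gamma$-shattered* if there are a coordinate $l$ and levels $c_j$ with the following property: for each $b\in\{-1,1\}^M$, some $h\in\mathcal H$ satisfies $b_j(h^{(l)}(w_j)-c_j)\ge\gamma$ for all $j$.

We say that $\mathcal H$ has *finite capacity* if, for each $\gamma>0$, the sizes of $\gamma$-shattered sets are bounded. In other words, its fat-shattering dimensions are finite. This is the classical condition for supervised regression [9, 13], that is, for learning when both potential outcomes are observed.

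**Theorem 4.3 (Characterization of Counterfactual Learnability).**

(a) *$\mathcal H$ is learnable if and only if it has finite capacity and $\Gamma(\kappa)\to0$ as $\kappa\to\infty$.*

(b) *$\mathcal H$ is $\alpha$-learnable for some $\alpha$ if and only if it has finite capacity and $\Gamma(\kappa)=0$ for some $\kappa$. Given $\kappa$, one can take $\alpha=(1+\sqrt\kappa)^2$. Given $\alpha$, one can take $\kappa=(1+\sqrt\alpha)^2$.*

(c) *A class of finite capacity is $\alpha$-learnable if and only if the same guarantee is attainable by a learner that is given the exact law of $(X,Z,Y)$.*

Part (a) separates the statistical difficulty, capacity, from the causal difficulty, discordance. With Proposition 4.2, it turns identification results for monotone, well-conditioned transport and compact triangular classes into finite-sample guarantees that tolerate misspecification, whenever the capacity is finite. Part (c) shows that estimating the conditional distributions, even perfectly, never improves the attainable factor.

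### 4.3 Necessity of Rank Preservation

Rank preservation places no restriction on continuous marginal distributions. We ask which other learnable classes are this flexible. Call $\mathcal H$ *saturated at $(z,P)$* if the laws $h(\cdot,z)_\#P$, $h\in\mathcal H$, are weakly dense among all laws on $\mathcal Y$.

**Theorem 4.4 (Necessity of Rank Preservation).** *Suppose that $\mathcal H$ is saturated at $(z,P)$ and is learnable, or merely that it is saturated there and $\Gamma(\kappa)\to0$. Then $d=1$. Moreover, there is a function $U:\mathcal Y\to[0,1]$, uniformly distributed under $P$, such that every $h\in\mathcal H$ satisfies*

$$
h(y,z)=q_h(U(y))\quad\text{for }P\text{-almost every }y,
$$

*where $q_h$ is the quantile function of $h(\cdot,z)_\#P$. If $\mathcal H$ contains the no-effect model $h(y,z)=y$, then $U$ is the distribution function of $P$.*

Conversely, the nondecreasing functions of $y$ form a class of finite capacity that is saturated at every atomless $P$. This class is $4$-learnable by Theorem 4.3.

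Theorem 4.4 assumes no smoothness, invertibility or closure under composition. For vector outcomes, it shows that every learnable class must restrict the distributions it can fit. The obstruction comes from discordance, so it persists with infinite data.

## 5 Counterfactual Learning

### 5.1 Rationale of the Ideal Score

Fix $h_1,\dots,h_m\in\mathcal H$. For a probability vector $\lambda$, write $h_\lambda=\sum_i\lambda_ih_i$. Following an idea from density estimation [14], we seek a predictor that is not much farther from each $h_i$ than the truth is. The next lemma bounds this cross-world comparison by two single-world terms (see Appendix B for proofs).

**Lemma 5.1 (Validity of the Ideal Score).** *For each $\kappa\ge1$ and each $\lambda$, there are functions $u_i^\lambda,v_i^\lambda:\mathcal Y\times\mathcal Z\to[-4\kappa,4\kappa]$, jointly measurable and not depending on the population, such that*

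$$
\sum_i\lambda_iu_i^\lambda=\sum_i\lambda_iv_i^\lambda=0 \tag{2}
$$

*and, for all $i,y,t,z$,*

$$
|h_\lambda(y,z)-h_i(y,z)|^2-\kappa|t-h_i(y,z)|^2\le u_i^\lambda(y,z)+v_i^\lambda(t,z)+\tfrac12\Gamma(\kappa). \tag{3}
$$

The *ideal score* $S_i(\lambda)=\mathbb E[u_i^\lambda(Y_x,Z)+v_i^\lambda(Y_{x'},Z)]$ is identified. By (3), whatever the coupling of the potential outcomes,

$$
\|h_\lambda-h_i\|^2\le\kappa L(h_i)+S_i(\lambda)+\tfrac12\Gamma(\kappa). \tag{4}
$$

It therefore suffices to make all scores small. By (2), their $\lambda$-average is zero, which suggests moving weight toward models with positive scores.

When the models are increasing bijections of $[0,1]$, one can take $\kappa=1$ and, suppressing $z$,

$$
v_i^\lambda(t)=2\int_0^t\big\{h_i(h_\lambda^{-1}(s))-s\big\}\,ds,\qquad u_i^\lambda(y)=-v_i^\lambda(h_\lambda(y)). \tag{5}
$$

For continuous outcomes, the resulting score is minus the derivative of the ideal loss of [5] at $h_\lambda$ in the direction $h_i-h_\lambda$, integrated against $dh_\lambda(y)$ and averaged over $Z$.

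### 5.2 Proposed Learning Method

Let $\hat p_x,\hat p_{x'}\ge\eta$ be the known propensity scores, or estimates from separate data. Put

$$
\Delta=\sum_{a\in\{x,x'\}}\mathbb E\left|\frac{p_a(Z)}{\hat p_a(Z)}-1\right|,\qquad r=\sqrt{\frac{\log m}{\eta N}} .
$$

Starting from the uniform vector $\lambda^1$, we pass through the data once with a step size $\beta$:

$$
s_{k,i}=\frac{\mathbb I(X_k=x)}{\hat p_x(Z_k)}u_i^{\lambda^k}(Y_k,Z_k)+\frac{\mathbb I(X_k=x')}{\hat p_{x'}(Z_k)}v_i^{\lambda^k}(Y_k,Z_k),
\qquad
\lambda_i^{k+1}=\lambda_i^k(1+\beta s_{k,i}). \tag{6}
$$

The output is $\hat h=N^{-1}\sum_{k=1}^Nh_{\lambda^k}$. The update is the Prod rule of [15], and (2) makes normalization unnecessary.

**Theorem 5.2 (Oracle Inequality).** *Let $0<r\le1$ and $\beta=\eta r/(8\kappa)$. Put $\varepsilon_N=\frac12\Gamma(\kappa)+12\kappa r+6\kappa\Delta$. In every population,*

$$
\mathbb EL(\hat h)\le(1+\sqrt\kappa)^2\min_iL(h_i)+2\varepsilon_N .
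$$

*If one of the models is the regression function $\mathbb E[Y_{x'}\mid Y_x,Z]$, the bound improves to $(1+\kappa)\min_iL(h_i)+\varepsilon_N$.*

When $m=1$ or $r>1$, both bounds hold trivially for $\hat h=h_1$. Proposition 4.2(a) gives the following special case.

**Corollary 5.3.** *For $m$ rank-preserving models and known propensity scores, in every population,*

$$
\mathbb EL(\hat h)\le4\min_iL(h_i)+24\sqrt{\frac{\log m}{\eta N}} .
$$

*If one of the models is the regression function, the factor $4$ can be replaced by $2$.*

In the second case, individuals may change ranks freely, as long as the conditional mean of $Y_{x'}$ is among the monotone candidates. The learner then asymptotically attains at most twice the smallest risk of any predictor, including predictors trained on both potential outcomes.

### 5.3 Further Theoretical Analysis

First, we treat infinite classes. Let $\mathcal N(\gamma,n)$ be the largest number of models that are pairwise more than $\gamma$ apart in the maximum distance over some list of $n$ points of $\mathcal Y\times\mathcal Z$.

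**Proposition 5.4 (Infinite Classes).** *For all $\kappa\ge1$ and $\gamma>0$, there is a learner using $2n$ observations such that, in every population,*

$$
\mathbb EL(\hat h)\le(1+\sqrt\kappa)^2L^*+\Gamma(\kappa)+\frac{48\kappa}{\eta}\left(\gamma+\sqrt{\frac{\log\mathcal N(\gamma,n)}{n}}\right).
$$

Then, we show that no learner improves on Theorem 5.2 in general.

**Theorem 5.5 (Optimality).**

(a) *For every $\kappa\ge1$, there is a class of two models with $\Gamma(\kappa)=0$ that is not $\alpha$-learnable for any $\alpha<(1+\sqrt\kappa)^2$. Neither factor in Corollary 5.3 can be lowered.*

(b) *For all $M,N\ge1$ and $\eta\le1/2$, there are $2^M$ rank-preserving models and propensity scores at least $\eta$ such that every learner has*

$$
\mathbb EL(\hat h)\ge\tfrac1{28}\min\big\{1,\sqrt{M/(\eta N)}\big\}
$$

*in some population with $L^*=0$.*

Finally, regularity in $y$ alone gives a faster rate.

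**Proposition 5.6 (Fast Rate).** *Suppose that each $h_i(\cdot,z)$ is a $\Lambda$-Lipschitz increasing bijection of $[0,1]$, and that $Y_x$ given $Z$ has a density at least $c>0$. Let $0<\theta\le1/2$. With the functions (5) and $\beta=\theta c\eta/(8\Lambda)$,*

$$
\mathbb EL(\hat h)\le(4+4\theta)\min_iL(h_i)+\frac{32\Lambda\log m}{\theta c\eta N}.
$$

## 6 Related Work

**Counterfactual Inference.** Besides the work discussed in Section 3, Braun et al. [16] study identification from covariate heterogeneity, and Bodik [17] predicts counterfactual outcomes under a specified cross-world correlation. Wei et al. [18] formulate PAC learning for causal targets, and Lan and Syrgkanis [19] prove oracle inequalities for conditional average treatment effects. Our oracle inequality concerns an unidentified risk, with no restriction on the coupling. Ji et al. [20] bound cross-world quantities by Kantorovich dual functions, as we do in (4). Their bounds become sharp when the conditional laws are estimated consistently. Our dual functions are built from the models alone.

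**Hypothesis Selection.** For distributions in total variation, the optimal factor two is due to Bousquet et al. [14], and nearly optimal sample complexity to [21]. Kale et al. [22] obtain optimal sample complexity by multiplicative weights with one observation per round, a design that (6) shares. Condition (2) is a form of Blackwell's approachability condition [23]. These papers compare distributions, whereas we compare couplings, for which a finite factor may not exist. The reduction to a sample-based cover is standard [24], and the rounding argument for the necessity of finite capacity follows [9].

**Optimal Transport.** Vacher and Vialard [25] select among transport potentials by a semi-dual criterion. Lemma 5.1 combines Rockafellar's chain construction [26] with the variance argument behind Kirszbraun's extension theorem [27]. Li and Anantharam [28] show that, for $d\ge2$, no joint coupling of all laws on $\mathbb R^d$ is pairwise optimal up to a constant factor. This is the closest predecessor of Theorem 4.4, which allows any modulus of stability, uniformly over populations, and also determines the scalar solutions.

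## 7 Conclusion

We have characterized the learnable classes of counterfactual models by their capacity and discordance. Rank-preserving models can be learned up to the optimal factor four even when rank preservation is false, and a common rank is forced on any learnable class that fits all outcome distributions.

There are several limitations. The guarantees are relative to $L^*$, and the data cannot certify that $L^*$ is small. We assume bounded outcomes and overlap. Learnability is uniform over populations, so Theorem 4.4 does not exclude consistent estimation of vector counterfactuals under additional regularity. Finally, this work is theoretical, and we do not claim that the scores can be computed efficiently beyond the scalar case (5).

## References

[1] J. Pearl. *Causality*. Cambridge University Press, 2009.

[2] J. Heckman, J. Smith, N. Clements. Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64, 1997.

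[3] A. Nasr-Esfahany, M. Alizadeh, D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.

[4] S. Xie, B. Huang, B. Gu, T. Liu, K. Zhang. Advancing counterfactual inference through quantile regression. *ICML Workshop on Counterfactuals in Minds and Machines*, 2023.

[5] P. Wu, H. Li, C. Zheng, Y. Zeng, J. Chen, Y. Liu, R. Guo, K. Zhang. Learning counterfactual outcomes under rank preservation. *NeurIPS*, 2025.

[6] H. Dance, B. Bloem-Reddy. Counterfactual cocycles. arXiv:2405.13844.

[7] F. De Sousa Ribeiro, A. Santhirasekaram, B. Glocker. Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294.

[8] L. De Lara, L. Ganassali. What is a good matching of probability measures? arXiv:2509.16027.

[9] P. Bartlett, P. Long, R. Williamson. Fat-shattering and the learnability of real-valued functions. *J. Comput. Syst. Sci.* 52, 1996.

[10] J. Givens, S. Liu, H. Reeve, K. Reluga. Direct doubly robust estimation of conditional quantile contrasts. arXiv:2601.19666.

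[11] J.-C. Hütter, P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 2021.

[12] T. Manole, S. Balakrishnan, J. Niles-Weed, L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52, 2024.

[13] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44, 1997.

[14] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

[15] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66, 2007.

[16] M. Braun, A. Daoud, J. Peña. Symmetries of counterfactuals. arXiv:2611.22948.

[17] J. Bodik. Retrospective counterfactual prediction by conditioning on the factual outcome. arXiv:2603.27320.

[18] M. Wei, S. Jha, D. Page. PAC-causal learnability. arXiv:2507.18903.

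[19] H. Lan, V. Syrgkanis. Causal Q-aggregation for CATE model selection. *AISTATS*, 2024.

[20] W. Ji, L. Lei, A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

[21] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. arXiv:2108.07880.

[22] S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

[23] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[24] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

[25] A. Vacher, F.-X. Vialard. Parameter tuning and model selection in optimal transport with semi-dual Brenier formulation. *NeurIPS*, 2022.

[26] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 1966.

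[27] U. Lang, V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.* 7, 1997.

[28] C. T. Li, V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

## Appendix A. Proofs in Section 4

We omit $z$ from the notation when it is fixed. Appendix B uses only Lemma A.1 and Proposition 4.2 from this appendix.

**Lemma A.1.** *Fix $z$, $\kappa\ge1$ and $h,h'\in\mathcal H$. There is $\phi:\mathcal Y\to[0,2\kappa]$, a Lipschitz function of $(h(y),h'(y))$, such that for all $y,y'$,*

$$
|h(y)-h'(y)|^2-\kappa|h(y)-h'(y')|^2\le\phi(y)-\phi(y')+\Gamma(\kappa). \tag{7}
$$

*Consequently, for every law $R$ on $\mathcal Y$,*

$$
\int|h-h'|^2\,dR\le\kappa W_2^2(h_\#R,h'_\#R)+\Gamma(\kappa). \tag{8}
$$

*Proof.* Let $c(y,y')$ be the left side of (7) minus $\Gamma(\kappa)$. Then $c\ge-2\kappa$, and the sum of $c$ around any cycle is at most zero. Define

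$$
\phi(y)=\sup\Big\{\sum_{j=0}^{J-1}c(y_j,y_{j+1}):\ J\ge0,\ y_0=y\Big\}.
$$

The empty chain gives $\phi\ge0$, and closing a chain into a cycle gives $\phi\le2\kappa$. Separating the first step of a chain gives

$$
\phi(y)=\max\Big\{0,\ \sup_{y'}\,[c(y,y')+\phi(y')]\Big\}.
$$

This proves both (7) and the Lipschitz property.

For (8), take an optimal coupling $(W,W')$ of $h_\#R$ and $h'_\#R$. Draw $V$ from $R$ conditioned on $h=W$, and $V'$ from $R$ conditioned on $h'=W'$. Both have law $R$, so the terms in $\phi$ cancel when we take the expectation of (7) at $(V,V')$. ∎

**Proof of Proposition 4.2.** (a) The sequences $h(y_j)$ and $h'(y_j)$ are similarly ordered. The rearrangement inequality gives $\sum_jh(y_j)h'(y_j)\ge\sum_jh(y_j)h'(y_{j+1})$, which is $A\le B$.

(b) Let $h=\nabla f$ and $D(y,t)=f(y)+f^*(t)-\langle y,t\rangle$. The conjugate $f^*$ is $(\kappa\mu)^{-1}$-strongly convex and has a $\mu^{-1}$-Lipschitz gradient. Hence

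$$
\frac{|t-h(y)|^2}{2\kappa\mu}\le D(y,t)\le\frac{|t-h(y)|^2}{2\mu}.
$$

Cyclical monotonicity of $h'$ gives $\sum_jD(y_j,h'(y_j))\le\sum_jD(y_j,h'(y_{j+1}))$. Therefore $A\le\kappa B$.

(c) If $\Gamma(\kappa)\not\to0$, there are $\epsilon>0$, maps $h_n,h_n'\in\mathcal K$ and cycles with $A_n\ge\epsilon$ and $B_n\to0$. Let $R_n$ be the empirical law of the $n$-th cycle, so that $W_2^2((h_n)_\#R_n,(h'_n)_\#R_n)\le B_n$. Along a subsequence, the maps converge uniformly to $h,h'\in\mathcal K$, and $R_n$ converges weakly to some $R$. Then $h_\#R=h'_\#R$ and $\int|h-h'|^2dR\ge\epsilon$, a contradiction.

Now let $h,h'$ be triangular, with $h(V)$ and $h'(V)$ equal in law. Suppose that their first $l-1$ coordinates agree almost surely. These coordinates determine the first $l-1$ coordinates of $V$. Conditionally on them, the $l$-th coordinates of $h(V)$ and $h'(V)$ are increasing functions of the same real variable and have the same law. They therefore agree almost surely, and induction on $l$ completes the proof. ∎

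**Proof of Theorem 4.3.**

*Sufficiency in (a) and (b).* We use the following result of Alon et al. [13]. If a class of $[0,1]$-valued functions has finite fat-shattering dimension at every scale, then for each $\gamma>0$ the logarithm of its $\gamma$-covering number in the maximum norm on any $n$ points is $O(\log^2n)$, uniformly over the points.

Applying this to each coordinate at scale $\gamma/(2\sqrt d)$ gives $\log\mathcal N(\gamma,n)=o(n)$. For fixed $\kappa$, the last term in Proposition 5.4 can thus be made arbitrarily small. This proves sufficiency in (b). For (a), choose $\kappa$ with $\Gamma(\kappa)\le\epsilon/3$, and take $\delta=\epsilon/(12\kappa)$.

*Necessity of the discordance conditions.* Fix $h,h',z$ and a cycle as in (1), and let $I$ be uniform on $\{1,\dots,J\}$. Consider two populations with $Z=z$ and $Y_x=y_I$:

- In the first, $Y_{x'}=h'(y_I)$, so $L^*=0$.
- In the second, $Y_{x'}=h'(y_{I+1})$, so $L^*\le L(h)=B$.

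They have the same observed law, so $\hat h$ has the same law in both. Write $L_1,L_2$ for their risks. Minkowski's inequality along the sequence $h'(y_I),\ \hat h(y_I),\ h'(y_{I+1}),\ h(y_I)$ gives

$$
\sqrt A\le\sqrt{\mathbb EL_1(\hat h)}+\sqrt{\mathbb EL_2(\hat h)}+\sqrt B. \tag{9}
$$

Suppose that $\mathcal H$ is learnable, and take $\delta\le\min(\epsilon,1)$ in Definition 2.1. If $B\le\delta$, then (9) gives $A\le9\epsilon$. If $B>\delta$, then $A-B/\delta\le0$. Hence $\Gamma(1/\delta)\le9\epsilon$, and $\Gamma(\kappa)\to0$.

If $\mathcal H$ is $\alpha$-learnable, letting $\epsilon\to0$ in (9) gives $\sqrt A\le(1+\sqrt\alpha)\sqrt B$. Hence $\Gamma((1+\sqrt\alpha)^2)=0$.

*Necessity of finite capacity.* Fix $\gamma>0$. Take $\delta$, $N$ and the learner for $\epsilon=\gamma^2/16$. Let $G$ be a finite net of $\mathcal Y$ of radius $\min(\sqrt\delta,\gamma/2)$, and write $[\cdot]$ for rounding to a nearest point of $G$.

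Suppose that $w_1,\dots,w_M$ are $\gamma$-shattered by models $h_b$. In population $b$, let $(Y_x,Z)$ be uniform on these points and let $Y_{x'}=[h_b(Y_x,Z)]$. Then $L^*\le\delta$.

Estimate $b_j$ by the sign of $\hat h^{(l)}(w_j)-c_j$. A wrong sign forces squared error at least $\gamma^2/4$ at $w_j$, so the expected fraction of wrong signs is at most $1/4$. For uniform $b$, Fano's inequality applied to each coordinate shows that the mutual information between $b$ and the data is at least $M(\log2-H(1/4))$, where $H$ is binary entropy.

On the other hand, the sampled indices and treatments are independent of $b$. Given them, the outcomes take at most $|G|^N$ values. Thus $M(\log2-H(1/4))\le N\log|G|$, which bounds $M$.

*Part (c).* Given the exact observed law, one can run any learner on simulated data. By Jensen's inequality, one can then replace a random output by its mean.

Conversely, suppose that for every $\gamma>0$ and every observed law there is a predictor $g$ with $L(g)\le\alpha L^*+\gamma$ in all populations having that observed law. We first compete with finitely many models $h_1,\dots,h_m\in\mathcal H$.

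Let $G$ be a finite $\gamma$-net of $\mathcal Y$. Fix $z$, and let $\Xi\subset G^m$ be the set of patterns $\xi(y)=([h_i(y)])_{i\le m}$. Let $\mathcal A$ be the set of tuples

$$
g:\Xi\to\mathcal Y,\qquad u_i:\Xi\to[-2\alpha,2\alpha],\qquad v_i:G\to[-2\alpha,2\alpha]
$$

that satisfy

$$
|g(\xi)-t|^2-\alpha|\xi_i-t|^2\le u_i(\xi)+v_i(t)\quad\text{for all }i,\ \xi\in\Xi,\ t\in G. \tag{10}
$$

This set is compact and convex.

Take any laws $P$ on $\Xi$ and $Q$ on $G$, and represent each pattern by one point $y$. All couplings of $P$ and $Q$ then define populations with $Z=z$ and the same observed law. By hypothesis, some $g$ makes the expectation of the left side of (10) at most $3\alpha\gamma$, for every $i$ and every coupling.

Linear programming duality supplies $u_i,v_i$ that satisfy (10) and $Pu_i+Qv_i\le3\alpha\gamma$. To bound them, note that the left side of (10) lies in $[-\alpha,1]$. Replace $v_i$ by the smallest function satisfying (10), shift $u_i,v_i$ by opposite constants so that $\min v_i=0$, and then replace $u_i$ by the smallest function satisfying (10). This gives $v_i\in[0,1+\alpha]$ and $u_i\in[-\alpha,1]$. Hence, for every $\lambda$,

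$$
\max_{P,Q}\ \min_{\mathcal A}\ \sum_i\lambda_i(Pu_i+Qv_i)\le3\alpha\gamma .
$$

By the minimax theorem, one element of $\mathcal A$ satisfies $\sum_i\lambda_i(u_i(\xi)+v_i(t))\le3\alpha\gamma$ for all $\xi,t$. The set of such elements is compact and has closed graph in $\lambda$, so we can choose one measurably. There are finitely many possible sets $\Xi$, and $\Xi$ depends measurably on $z$ because projections of Borel sets are universally measurable.

Subtract the $\lambda$-averages from $u_i$ and $v_i$, and compose with rounding. We obtain predictors $g^\lambda$ and functions $u_i^\lambda,v_i^\lambda$, bounded by $4\alpha$, that satisfy (2) and

$$
|g^\lambda(y,z)-t|^2-\alpha|h_i(y,z)-t|^2\le u_i^\lambda(y,z)+v_i^\lambda(t,z)+9\alpha\gamma
$$

for all $y,t\in\mathcal Y$. Run (6) with these functions, and output the average of the $g^{\lambda^k}$. By Lemma B.1 and convexity, its expected risk is at most $\alpha\min_iL(h_i)+9\alpha\gamma+12\alpha r$.

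Finally, apply this to the finite subclass in (13) below, using $n$ fresh observations. Letting $n\to\infty$ and then $\gamma\to0$ proves $\alpha$-learnability. ∎

**Proof of Theorem 4.4.** By Theorem 4.3, we may assume that $\Gamma(\kappa)\to0$. Let $\overline{\mathcal H}$ be the closure of $\{h(\cdot,z):h\in\mathcal H\}$ in $L^2(P)$. By continuity, (8) holds on $\overline{\mathcal H}$ for $R=P(\cdot\mid\Omega)$ whenever $P(\Omega)>0$.

Taking $R=P$ shows that $h_\#P\mapsto h$ is well defined and uniformly continuous from $W_2$ to $L^2(P)$. By saturation and completeness, every law $Q$ on $\mathcal Y$ is the image of $P$ under exactly one $h_Q\in\overline{\mathcal H}$, and $Q\mapsto h_Q$ is continuous.

*Step 1: labels are locally constant.* For distinct points $a=(a_1,\dots,a_n)$ with $n\ge2$, let $Q_a$ be the uniform law on them. Then $h_{Q_a}(y)=a_{\ell_a(y)}$, where the label $\ell_a$ is uniform on $\{1,\dots,n\}$ under $P$.

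Let $\sigma=\min_{j\ne j'}|a_j-a_{j'}|$. Choose $\kappa$ with $\Gamma(\kappa)<\sigma^2/8$, and put $\delta=\sigma/\sqrt{8\kappa}<\sigma/2$. We claim that $\ell_{a'}=\ell_a$ almost surely whenever $\max_j|a_j-a_j'|\le\delta$.

Suppose instead that $\Omega=\{\ell_a\ne\ell_{a'}\}$ has positive probability, and let $R=P(\cdot\mid\Omega)$. The two labels have the same law under $P$ and agree outside $\Omega$, so they have the same law under $R$. The images of $R$ under $h_{Q_a}$ and $h_{Q_{a'}}$ are therefore within $\delta$ in $W_2$. Yet the two maps are more than $\sigma/2$ apart on $\Omega$. Then (8) gives

$$
\sigma^2/4\le\kappa\delta^2+\Gamma(\kappa)<\sigma^2/4,
$$

a contradiction.

*Step 2: the outcome is scalar.* If $d\ge2$, then $\mathcal Y$ contains a circle. Rotate an antipodal pair $(a_1,a_2)$ through half a turn to $(a_2,a_1)$. By Step 1, the label does not change along the way, so the final map exchanges the two values of the initial map. Both maps have image law $Q_a$, which contradicts uniqueness.

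*Step 3: ranks are preserved.* Let $d=1$. The strictly increasing $n$-tuples form a connected set, so they share one label. For two such tuples,

$$
\int|h_{Q_a}-h_{Q_{a'}}|^2dP=\frac1n\sum_j|a_j-a_j'|^2=W_2^2(Q_a,Q_{a'}).
$$

Letting $n\to\infty$ and using continuity, we obtain $\int|h_Q-h_{Q'}|^2dP=W_2^2(Q,Q')$ for all $Q,Q'$.

Let $U$ be the map associated with the uniform law on $[0,1]$. Then $(U,h_Q)$ is an optimal coupling. The optimal coupling on the line is unique and monotone, so $h_Q=F_Q^{-1}(U)$ almost surely, where $F_Q$ is the distribution function of $Q$.

The existence of $U$ shows that $P$ is atomless. If the identity belongs to the class, then $y=F_P^{-1}(U(y))$ almost surely, and hence $U=F_P$. ∎

## Appendix B. Proofs in Section 5

**Proof of Lemma 5.1.** Fix $z$ and $\lambda$, and write $\Gamma=\Gamma(\kappa)$. Let $\phi_{ij}$ be the function of Lemma A.1 for $(h_i,h_j)$, and put

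$$
e_{ij}=\tfrac12\big(|h_i-h_j|^2-\phi_{ij}+\phi_{ji}\big),\qquad b_i=\sum_j\lambda_je_{ij}\in[-\kappa,2\kappa].
$$

Averaging (7) for $(h_i,h_j)$ at $(y,y')$ with (7) for $(h_j,h_i)$ at $(y',y)$ gives

$$
e_{ij}(y)+e_{ji}(y')\le\kappa|h_i(y)-h_j(y')|^2+\Gamma .
$$

Also, $e_{ij}+e_{ji}=|h_i-h_j|^2$.

For vectors $a_i$ with $\lambda$-mean $\bar a$, and any $t$,

$$
\tfrac12\sum_{i,j}\lambda_i\lambda_j|a_i-a_j|^2=\sum_i\lambda_i|a_i-\bar a|^2\le\sum_i\lambda_i|a_i-t|^2 .
$$

Since $\sum_i\lambda_ib_i(y_i)=\frac12\sum_{i,j}\lambda_i\lambda_j\{e_{ij}(y_i)+e_{ji}(y_j)\}$, it follows that for all $y,y_1,\dots,y_m,t$,

$$
\sum_i\lambda_ib_i(y)=\sum_i\lambda_i|h_\lambda(y)-h_i(y)|^2,\qquad
\sum_i\lambda_i\big\{b_i(y_i)-\kappa|t-h_i(y_i)|^2\big\}\le\frac\Gamma2. \tag{11}
$$

Define

$$
u_i=|h_\lambda-h_i|^2-b_i,\qquad \psi_i(t)=\sup_y\big\{b_i(y)-\kappa|t-h_i(y)|^2\big\},\qquad v_i=\psi_i-\sum_j\lambda_j\psi_j .
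$$

Then $|u_i|,|\psi_i|\le2\kappa$ and $|v_i|\le4\kappa$. Condition (2) follows from the first part of (11) and the definition of $v_i$. Taking the supremum over each $y_i$ separately in the second part of (11) gives $\sum_j\lambda_j\psi_j\le\Gamma/2$. The left side of (3) is at most $u_i(y)+\psi_i(t)$, so (3) follows.

It remains to check measurability. For each set $O$ in a countable base of $\mathcal Y^m$, the Jankov–von Neumann selection theorem gives a measurable $y_O(z)$ such that $(h_i(y_O(z),z))_{i\le m}\in O$ whenever some $y$ has this property. Every expression maximized above or in Lemma A.1 depends on each of its points $y$ continuously through $(h_i(y,z))_{i\le m}$. All suprema can therefore be restricted to the countably many points $y_O(z)$. ∎

**Lemma B.1.** *Suppose that $u_i^\lambda,v_i^\lambda$ satisfy (2) and are bounded by $K$. If $0<\beta\le\eta/(2K)$, then (6) produces probability vectors, and for each $i$,*

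$$
\sum_{k=1}^Ns_{k,i}\le\frac{\log m}\beta+\beta\sum_{k=1}^Ns_{k,i}^2. \tag{12}
$$

*If $0<r\le1$ and $\beta=\eta r/(2K)$, then $N^{-1}\sum_k\mathbb ES_i(\lambda^k)\le3Kr+\frac32K\Delta$.*

*Proof.* We have $|\beta s_{k,i}|\le1/2$ and $\sum_i\lambda_i^ks_{k,i}=0$, so each $\lambda^k$ is a probability vector. Hence

$$
\frac1m\prod_k(1+\beta s_{k,i})=\lambda_i^{N+1}\le1.
$$

Taking logarithms and using $\log(1+a)\ge a-a^2$ for $|a|\le1/2$ gives (12).

The vector $\lambda^k$ depends only on earlier observations. Conditionally on them, the independence of $X$ and $(Y_x,Y_{x'})$ given $Z$ shows that the mean of $s_{k,i}$ is within $K\Delta$ of $S_i(\lambda^k)$. Its second moment is at most

$$
K^2\sum_a\mathbb E[p_a(Z)/\hat p_a(Z)^2]\le K^2(2+\Delta)/\eta.
$$

Taking expectations in (12) bounds the average score by $2Kr+Kr(1+\Delta/2)+K\Delta$. ∎

**Proof of Theorem 5.2.** Convexity, (4) and Lemma B.1 with $K=4\kappa$ give

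$$
\mathbb E\|\hat h-h_i\|^2\le\kappa L(h_i)+\varepsilon_N\quad\text{for every }i.
$$

The first claim follows from

$$
L(\hat h)\le(1+\kappa^{-1/2})\|\hat h-h_i\|^2+(1+\kappa^{1/2})L(h_i).
$$

If $h_i$ is the regression function, then it minimizes $L$, and $L(\hat h)=\|\hat h-h_i\|^2+L(h_i)$. This gives the second claim. ∎

**Proof of Proposition 5.4.** Measure the distance between models by its maximum over the first $n$ observed points $(Y_k,Z_k)$. Go through $\mathcal H_0$ in order, and keep each model that is more than $\gamma$ from all models already kept. This gives a $\gamma$-cover $\widehat{\mathcal H}$ of $\mathcal H_0$ with at most $\mathcal N=\mathcal N(\gamma,n)$ elements.

Fix $h^*\in\mathcal H_0$ and put $f_h=|h-h^*|\in[0,1]$. Let $P$ be the law of $(Y,Z)$, and $P_n$ the empirical law of the $n$ points. Symmetrization and the maximal inequality for finitely many Rademacher averages give

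$$
\mathbb E\sup_{h\in\mathcal H_0}(Pf_h-P_nf_h)\le2\gamma+2\sqrt{2\log\mathcal N/n}.
$$

Some $h\in\widehat{\mathcal H}$ has $P_nf_h\le\gamma$. Moreover, for every $h$,

$$
L(h)-L(h^*)\le2\,\mathbb Ef_h(Y_x,Z)\le\frac2\eta Pf_h .
$$

By bounded convergence, $\inf_{\mathcal H_0}L=L^*$. Therefore

$$
\mathbb E\min_{h\in\widehat{\mathcal H}}L(h)\le L^*+\frac6\eta\Big(\gamma+\sqrt{\log\mathcal N/n}\Big). \tag{13}
$$

Apply Theorem 5.2 to $\widehat{\mathcal H}$ with the other $n$ observations, and use $(1+\sqrt\kappa)^2\le4\kappa$. ∎

**Proof of Theorem 5.5.** (a) On $[0,1]$, let

$$
h'(y)=\mathbb I(y\ge1/2),\qquad h=\frac{h'+\sqrt\kappa\,(1-h')}{1+\sqrt\kappa}.
$$

For all $y,y'$, we have $|h(y)-h'(y)|=\sqrt\kappa/(1+\sqrt\kappa)$ and $|h(y)-h'(y')|\ge1/(1+\sqrt\kappa)$. Hence $\Gamma(\kappa)=0$.

Let $Y_x$ be uniform, and consider three populations in which $Y_{x'}$ is, respectively, $h'(Y_x)$, $1-h'(Y_x)$, and an independent fair coin. All three have the same observed law. The first has $L^*=0$, so an $\alpha$-learner must satisfy $\mathbb E\|\hat h-h'\|^2\le\epsilon$.

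In the second population, $L(h')=1$ and $L(h)=(1+\sqrt\kappa)^{-2}$. For $\epsilon<1$, this gives

$$
(1-\sqrt\epsilon)^2\le\alpha(1+\sqrt\kappa)^{-2}+\epsilon.
$$

Letting $\epsilon\to0$ shows that $\alpha\ge(1+\sqrt\kappa)^2$.

For $\kappa=1$, we have $h\equiv1/2$, and both models are rank-preserving. The regression function is $h'$ in the first population and $h$ in the third. In the third, $L(h')=1/2$ and $L(h)=1/4$, so the same argument shows that the factor $2$ cannot be lowered.

(b) Let $Z$ be uniform on $\{1,\dots,M\}$, let $Y_x$ be uniform and independent of $Z$, and let $p_{x'}=\eta$. Put $\theta=\frac17\min\{1,\sqrt{M/(\eta N)}\}$. For $b\in\{-1,1\}^M$, let

$$
h_b(y,z)=\mathbb I(y\ge\tfrac12+b_z\theta),\qquad Y_{x'}=h_b(Y_x,Z).
$$

Changing one sign $b_z$ changes the observed law only when $Z=z$ and $X=x'$. There it exchanges two Bernoulli laws whose Kullback–Leibler divergence is at most $4\theta^2/(\frac14-\theta^2)\le22\theta^2$. The divergence between the samples is thus at most $22N\eta\theta^2/M<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

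At each point $(y,z)$ with $|y-\frac12|<\theta$, the two models take the values $0$ and $1$. Since $a^2+(1-a)^2\ge1/2$, the expected squared errors of $\hat h(y,z)$ in the two populations sum to at least $1/4$. Averaging over $b$, $y$ and $z$ gives an average risk of at least $2\theta/8=\theta/4$. ∎

**Proof of Proposition 5.6.** The functions (5) satisfy (2) and are bounded by $2$. With $\kappa=1$ and $\Gamma=0$, the right side of (3) minus its left side equals

$$
2\int_{h_\lambda(y)}^t\big\{h_i(h_\lambda^{-1}(s))-h_i(y)\big\}\,ds,
$$

which is nonnegative by monotonicity. Thus (4) holds.

By the Cauchy–Schwarz inequality and the substitution $s=h_\lambda(y)$, both $(u_i^\lambda)^2$ and $(v_i^\lambda)^2$ are at most

$$
4\int_0^1(h_i-h_\lambda)^2\,dh_\lambda\le\frac{4\Lambda}c\,\mathbb E\big[(h_i-h_\lambda)^2(Y_x,z)\mid Z=z\big].
$$

Hence the conditional mean of $\beta s_{k,i}^2$ is at most $\theta\|h_{\lambda^k}-h_i\|^2$.

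Since $c\le1\le\Lambda$, we have $\beta\le\eta/4$, so (12) applies. Let $D=N^{-1}\sum_k\mathbb E\|h_{\lambda^k}-h_i\|^2$. Then (4) and (12) give

$$
(1-\theta)D\le L(h_i)+\frac{\log m}{\beta N}.
$$

The claim follows from $\mathbb EL(\hat h)\le2D+2L(h_i)$ and $(1-\theta)^{-1}\le1+2\theta\le2$. ∎
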